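# The Minimax Rate of Every Convex Loss with an Arbitrary Convex Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the **minimax rate** of *stochastic composite optimization* with an arbitrary convex regularizer, for **every convex loss**. The rate is the *optimism* $\Omega_n$ of the loss: the largest expected amount by which the empirical optimal value underestimates the true optimal value. In $\mathbb R^d$, the minimax excess risk lies between $c\,\Omega_n$ and $\min\{C\log(2n),C_d\}\,\Omega_n$, where $c$ and $C$ are universal. No Lipschitz, smoothness, curvature or uniform boundedness condition is imposed, and the logarithm in the dimension-free bound is necessary. It follows that rates are subadditive over sums of losses, up to the same factor. It also follows that a twice continuously differentiable loss has rate $O(1/n)$ *if and only if* it is *pairwise exp-concave*. This condition is strictly weaker than being an exp-concave loss plus a convex regularizer.

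## 1 Introduction

Rates in stochastic convex optimization are usually derived from sufficient conditions on the loss. Lipschitz continuity gives $1/\sqrt n$, and adding strong convexity or exp-concavity gives $1/n$. Yang, Li and Zhang [24] observed that a convex regularizer can destroy exp-concavity, and proved that the fast rate nevertheless survives. Exp-concavity of the regularized loss is therefore not necessary for fast rates. This raises the question of what does determine the rate of a given loss.

We study this question for their **stochastic composite optimization** problem
$$\min_{w\in\mathcal W}\ \big[P_D(w)\triangleq F_D(w)+R(w)\big],\qquad F_D(w)=\mathrm E_{z\sim D}f(w,z).$$
The learner knows the convex loss $f$ and the convex regularizer $R$, and observes $n$ i.i.d. samples from an unknown $D$. The best guarantee available with an arbitrary regularizer is the **minimax risk**
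$$M_n(f)=\sup_R\ \inf_{\widehat w}\ \sup_D\ \Big[\mathrm E\,P_D(\widehat w)-\min_{\mathcal W}P_D\Big],$$
where $\widehat w$ ranges over all estimators with values in $\mathcal W$.

Let $D_n$ denote the empirical distribution. The empirical optimal value is biased downward [16], and we call its largest bias the **optimism**:
$$\Omega_n(f)=\sup_R\ \sup_D\ \Big[\min_{\mathcal W}P_D-\mathrm E\min_{\mathcal W}P_{D_n}\Big].$$
This quantity involves only the *value* of empirical minimization. It can be small while the empirical *minimizer* is useless.

**Contributions.** We prove that $\Omega_n$ characterizes $M_n$ for every convex loss. The characterization holds up to constants in each fixed dimension, and up to one logarithm uniformly over all dimensions (Theorem 1). We deduce a necessary and sufficient condition for the rate $1/n$ (Theorem 2). We also show that neither the logarithm nor the supremum over regularizers can be removed (Theorem 3).

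## 2 Comparison with Previous Works

Fast rates for exp-concave losses were obtained online in [9] and for empirical minimization in [13, 18]. The bound of [24] is of order $d\log n/n$, for smooth Lipschitz exp-concave losses and any convex regularizer. Puchkin and Zhivotovskiy [20] removed the logarithm under a local norm condition. Relations among conditions for fast rates are developed in [22]. Our result gives matching upper and lower bounds for each individual loss, whether its rate is fast or slow.

Two characterizations of learnability are close to ours. Shalev-Shwartz et al. [21] showed that learnability with a bounded loss is equivalent to the existence of a stable asymptotic empirical minimizer. That condition quantifies over algorithms and does not preserve rates. Areces and Duchi [1] determined when distribution-free convex minimization is possible in finite dimension. We determine the rate of the composite problem, including its dependence on the dimension up to $\log n$.

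Instance-dependent optimality is known asymptotically [6], for smooth strongly convex problems [11], and for linear losses [23]. The last work expresses Bayes risks as Jensen gaps of the optimal value, as our lower bound does.

Empirical minimization does not satisfy our dimension-free upper bound, because its sample complexity can grow linearly in $d$ [4, 5, 8]. Our estimator averages empirical minimizers over subsamples, as in bagging [2, 14], but draws the subsamples by a multiscale scheme. It ends with a minimax step over the unseen test point, an idea used in [19]. The fixed-dimension bound uses the mean of exponential weights [9]. Our counterexamples use the complexes of [10], which were brought to learning theory in [3].

## 3 Preliminaries

**Assumption 1.** (i) $\mathcal W\subset\mathbb R^d$ is compact and convex with nonempty interior. (ii) Each $f(\cdot,z)$, $z\in\mathcal Z$, is continuous and convex. (iii) $R$ is continuous and convex.

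We take $z\mapsto f(\cdot,z)$ to be measurable into $C(\mathcal W)$, and allow every $D$ with $\mathrm E\|f(\cdot,z)\|_\infty<\infty$. The letters $c,C$ denote positive universal constants. The constants $C_d$ and those in $O_d(\cdot)$ depend only on $d$.

**Remark 1:** Since $C(\mathcal W)$ is separable, we can round $z$ to a finitely valued $z'$ with $\mathrm E\|f(\cdot,z)-f(\cdot,z')\|_\infty$ arbitrarily small. Hence finitely supported $D$ suffice in the definition of $\Omega_n$. Likewise, a learner can round each $z$ into a fixed countable subset of $\mathcal Z$ at an arbitrarily small uniform cost. We may therefore construct estimators for countable $\mathcal Z$, where measurability is automatic.

The supremum over $R$ makes a difference, as the first example shows.

**Example 1.** Let $f(w,z)=-w_z$ on $[0,1]^d$ with $d\ge5n$. For $R=0$, the all-ones vector is always optimal. Now take $R(w)=\frac1{4n}\sum_yw_y$ and let $D$ be uniform on a random set of $2n$ coordinates. The optimal value is $-1/2$. Unseen coordinates have posterior mean probability at most $1/(4n)$, so no learner has expected value below $-1/4$.

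If every $f(\cdot,z)$ is $C^2$ on the interior of $\mathcal W$, let $\kappa\in[0,\infty]$ be the least constant such that
$$\big(\nabla f(w,z)-\nabla f(w,z')\big)\big(\nabla f(w,z)-\nabla f(w,z')\big)^\top\preceq\kappa\big(\nabla^2f(w,z)+\nabla^2f(w,z')\big)\tag{1}$$
for all interior $w$ and all $z,z'$. We call $f$ **pairwise exp-concave** if $\kappa<\infty$.

A $\beta$-exp-concave loss satisfies $\beta\nabla f\nabla f^\top\preceq\nabla^2f$, so it has $\kappa\le2/\beta$. Adding a smooth convex regularizer preserves (1). Not every pairwise exp-concave loss arises in this way.

**Example 2.** Let $\mathcal W$ be the unit disc. Take unit vectors $b_1,b_2,b_3$ with sum zero and unit vectors $a_z\perp b_z$, and put $f(w,z)=(a_z^\top w)^2+b_z^\top w$. Two distinct Hessians have a positive definite sum, so $\kappa<\infty$.

Suppose $f(w,z)=h(w,z)+R(w)$ with $h$ exp-concave and $R$ convex. Both summands must be affine on lines parallel to $b_z$. A convex function on the disc that is affine in two independent directions is affine, so $R$ is affine. An affine exp-concave function on a segment is constant, so $\nabla R^\top b_z=1$ for all $z$. This contradicts $\sum_zb_z=0$.

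Write $\Phi_R(\nu)=\min_{\mathcal W}P_\nu$, which is concave in $\nu$. Given $D$, $R$ and a minimizer $w_*$ of $P_D$, set
$$\psi(\nu)=P_\nu(w_*)-\Phi_R(\nu).\tag{2}$$
Then $\psi$ is convex and nonnegative, and $\psi(D)=0$. For a random distribution $\mu$ with mean $D$, we have $\mathrm E\psi(\mu)=\Phi_R(D)-\mathrm E\Phi_R(\mu)$.

We need three basic lemmas.

**Lemma 1.** *Let $(\mu,u)$ be a random pair with finitely many values, where $\mu$ is a finitely supported distribution and $u\in\mathcal W$. Put $D=\mathrm E\mu$. Then*
$$F_D(\mathrm Eu)-\mathrm EF_\mu(u)\le\sup_{R\text{ linear}}\big[\Phi_R(D)-\mathrm E\Phi_R(\mu)\big].$$
*Moreover, linear regularizers suffice in the definition of $\Omega_n$, and*
$$\Omega_n=\sup_{D,u}\big[F_D(\mathrm Eu)-\mathrm EF_{D_n}(u)\big],\tag{3}$$
*where $D$ is finitely supported and $u$ is any $\mathcal W$-valued function of the sample.*

*Proof.* Let $g$ be an $\varepsilon$-subgradient of $F_D$ at $\mathrm Eu$, and put $R(w)=-g^\top w$. Then
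$$\Phi_R(D)\ge F_D(\mathrm Eu)-g^\top\mathrm Eu-\varepsilon,\qquad \mathrm E\Phi_R(\mu)\le\mathrm EF_\mu(u)-g^\top\mathrm Eu.$$
Subtracting and letting $\varepsilon\to0$ proves the first claim. Conversely, for any convex $R$, let $u$ minimize $P_{D_n}$. Since $R(\mathrm Eu)\le\mathrm ER(u)$,
$$\Phi_R(D)-\mathrm E\Phi_R(D_n)\le P_D(\mathrm Eu)-\mathrm EP_{D_n}(u)\le F_D(\mathrm Eu)-\mathrm EF_{D_n}(u).\qquad\square$$

**Lemma 2.** *Let $\Phi$ be continuous and concave on the distributions over a finite set, and put $\omega_k=\sup_D[\Phi(D)-\mathrm E\Phi(D_k)]$. For $k\le m$,*
$$\omega_m\le\omega_k\le14\,\frac mk\,\omega_m.$$
*In particular, the same inequalities hold for $\Omega_k$ and $\Omega_m$.*

*Proof.* For i.i.d. $x_j\sim D$, the function $a\mapsto\mathrm E\Phi(\sum_{j\le k}a_j\delta_{x_j})$ is concave and symmetric on the simplex. So it is largest at uniform weights. This gives the first inequality.

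For the second, we use the Wright–Fisher chain. Generation 1 consists of $m$ draws from $D$, and each later generation consists of $m$ uniform draws from the previous one. If $\mu_r$ is the empirical distribution of generation $r$, then $\Phi(D)-\mathrm E\Phi(\mu_r)\le r\omega_m$.

Let $X_r$ count the members of generation 1 with descendants in generation $r$. The genealogy is independent of the values drawn in generation 1. Conditioning on it and using the first paragraph gives
$$\Pr(X_r\le k)\,[\Phi(D)-\mathrm E\Phi(D_k)]\le r\omega_m.$$
The expected number of parents of $x\le m$ individuals is $m(1-(1-1/m)^x)\le x-x(x-1)/(3m)$. Tracing ancestry backward, $y_r=\mathrm EX_r-1$ therefore satisfies $y_{r+1}\le y_r-y_r^2/(3m)$. It follows that $y_r\le3m/r$. For $r=\lceil6m/k\rceil\le7m/k$, Markov's inequality gives $\Pr(X_r\le k)\ge1/2$. $\square$

**Lemma 3.** *Let $\varphi_z$, $z\in\mathcal Z$, be continuous convex functions on $\mathcal W$. If $\min_w\mathrm E_{z\sim\nu}\varphi_z(w)\le\alpha$ for every finitely supported $\nu$, then some $w$ has $\varphi_z(w)\le\alpha$ for all $z$.*

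*Proof.* For finitely many $z$ this is the minimax theorem. Compactness of $\mathcal W$ gives the general case. $\square$

## 4 Main Results and Analysis

**Theorem 1.** *Under Assumption 1, for every $n\ge1$,*
$$c\,\Omega_n(f)\ \le\ M_n(f)\ \le\ \min\{C\log(2n),\,C_d\}\;\Omega_n(f).$$

**Remark 2:** For each fixed loss, $M_n$ and $\Omega_n$ have exactly the same order in $n$. The dimension-free bound is useful because (3) involves no uniform convergence. For example, for differentiable losses it gives
$$\Omega_n\le\sup_{D,w}\mathrm E\max_{u\in\mathcal W}(\nabla F_D(w)-\nabla F_{D_n}(w))^\top(u-w).$$
Thus concentration of the gradient at each single point suffices, and no covering number is needed.

**Corollary 1.** *(i) For any losses $f_1,\dots,f_k$ on $\mathcal W\times\mathcal Z$ satisfying Assumption 1,*
$$M_n\Big(\sum_jf_j\Big)\le\min\{C\log(2n),C_d\}\sum_jM_n(f_j).$$
*(ii) Let $\delta\in(0,1)$ and $\lambda=\log(8/\delta)$. For every $R$, some estimator has excess risk at most $C\lambda(\log\lambda)^2\log(2n)\,\Omega_n$ with probability $1-\delta$, under every $D$.*

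The sum of an exp-concave loss and a deterministic function is the case studied in [24]. Part (i) allows any number of random summands, each learnable for a different reason.

For a $C^2$ loss, define the worst-case value of Takeuchi's effective dimension,
$$T=\sup_{w,D,\varepsilon}\ \mathrm{tr}\Big[\big(\nabla^2F_D(w)+\varepsilon I\big)^{-1}\mathrm{Cov}_D\big(\nabla f(w,z)\big)\Big].$$
Here $w$ is interior, $D$ is finitely supported, and $\varepsilon>0$. Let $r\le d$ be the largest dimension, over $w$, of the affine hull of $\{\nabla f(w,z):z\in\mathcal Z\}$.

**Theorem 2.** *Suppose Assumption 1 holds and every $f(\cdot,z)$ is $C^2$ on the interior of $\mathcal W$. Then*
$$\frac T2\le\liminf_nn\Omega_n\le\sup_nn\Omega_n\le7T,\qquad\frac\kappa2\le T\le r\kappa.$$
*Hence $M_n=O(1/n)$ if $f$ is pairwise exp-concave, and $nM_n\to\infty$ otherwise.*

**Remark 3:** The asymptotic constant $T$ controls every sample size, since $M_n\le CT\log(2n)/n$. For a $\beta$-exp-concave loss this is $O(r\log(2n)/(\beta n))$ in any dimension, even if the span of the gradients rotates with $w$.

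**Theorem 3.** *For every sufficiently large $n$, there are losses satisfying Assumption 1 with the following properties.*

*(i) The first has $\Omega_n\le17$ and $M_n\ge c\log n$.*

*(ii) For the second, with the single regularizer $R=0$, the optimism is at most $C\sqrt{\log n/n}$ under every $D$, while the minimax risk is at least $1/4$.*

Theorem 3 is proved in the appendix. To prepare for the upper bounds in Theorem 1, fix $R$ and normalize the loss:
$$\ell(w,z)=f(w,z)+R(w)-\min_{u\in\mathcal W}[f(u,z)+R(u)]\ \ge0.$$
This does not change excess risks. The inequality in Lemma 1 holds with $\ell$ in place of $f$ on the left, because $R$ is convex and the subtracted constants cancel.

We may assume $\Omega_n<\infty$. Apply (3) with one sample and $u$ a minimizer of $\ell(\cdot,z)$. Lemma 3 then gives a point $w_0$ with
$$\ell(w_0,z)\le\Omega_1\le14n\Omega_n\quad\text{for all }z.\tag{4}$$
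This settles the upper bounds when $n$ is bounded or $\Omega_n=0$.

The next lemma extends (3) to stratified subsamples.

**Lemma 4.** *Consider $j$ groups of $3m$ indexed points $z_i$, where $m\ge6$ and $j2^{-m}\le1/2$. Form $J$ by choosing $m$ indices uniformly from each group, independently. For any map $J\mapsto u_J\in\mathcal W$,*
$$\frac1{3mj}\sum_i\ell(\mathrm Eu_J,z_i)\le\mathrm E\,\frac1{mj}\sum_{i\in J}\ell(u_J,z_i)+2\Omega_{\lfloor mj/6\rfloor}.$$

*Proof.* Let $D$ and $\mu_J$ be the empirical distributions of all the points and of those in $J$. Draw $s=\lfloor mj/6\rfloor$ indices uniformly with replacement. A given group receives at least $m$ draws with probability at most $\binom smj^{-m}\le(e/6)^m\le2^{-m}$. So the event $\mathcal E$ that every group receives at most $m$ draws has probability at least $1/2$.

Conditionally on $\mathcal E$, extend the drawn indices in each group uniformly to an $m$-subset, and call the union $J$. The joint law is invariant under permutations within groups and permutations of the groups. Hence $J$ has the stated law, and $\mathrm E[D_s\mid J,\mathcal E]=\mu_J$. For any regularizer, the function $\psi$ in (2) thus satisfies
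$$\mathrm E\psi(\mu_J)\le\mathrm E[\psi(D_s)\mid\mathcal E]\le2\Omega_s.$$
Now apply Lemma 1. $\square$

The last lemma removes a weak dependence on the test point.

**Lemma 5.** *Let $y,y_z\in\mathcal W$ satisfy $\ell(y_z,z')\le B$ for all $z,z'$, and let $t\in[0,1]$. Then some $w\in\mathcal W$ satisfies*
$$\ell(w,z)\le\ell\big((1-t)y+ty_z,\,z\big)+\Omega_n+ntB\quad\text{for all }z.$$

*Proof.* Draw $x_1,\dots,x_n$ i.i.d. from a finitely supported $\nu$, and put
$$u=\frac{(1-t)y+t\sum_iy_{x_i}}{1+(n-1)t}.$$
For each $i$, this is a convex combination of $(1-t)y+ty_{x_i}$ and the other $y_{x_j}$, and the latter have total weight at most $nt$. Since $\ell\ge0$,
$$\ell(u,x_i)\le\ell((1-t)y+ty_{x_i},x_i)+ntB.$$
By Lemma 1, the point $\mathrm Eu$ satisfies the claimed inequality on average over $z\sim\nu$. Lemma 3 completes the proof. $\square$

### 4.1 Proof of Theorem 1: the dimension-free upper bound

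An empirical minimizer has small average loss on its own sample. By Lemma 4, averaging over subsamples reduces the influence of a point at a small cost in its loss. We repeat this until some points have influence at most $n^{-3}$, and then Lemma 5 turns them into test points.

Put $h=\lceil3\log_2n\rceil$, $L=2h$ and $m=\lfloor n/(5L)\rfloor$. By (4), we may assume $n$ is large enough that $m\ge\max\{6,n/(10L)\}$ and $L2^{-m}\le1/2$. Write $\ell_*=\min_w\mathrm E_D\ell(w,z)\ge0$.

**Step 1: a bounded base estimator.** For a nonempty index set $I$, let $\widehat w_I$ be the minimizer of $\sum_{i\in I}\ell(\cdot,z_i)$ of least Euclidean norm. Define
$$v_I=(1-1/n)\,\widehat w_I+w_0/n.$$
For fixed $I$ and $i\in I$, symmetry gives $\mathrm E\ell(\widehat w_I,z_i)\le\ell_*$. Hence
$$\mathrm E\ell(v_I,z_i)\le\ell_*+\Omega_1/n.\tag{5}$$

Comparing $\widehat w_I$ with $w_0$ shows that some sample point $z'$ has $\ell(\widehat w_I,z')\le\Omega_1$. For any $z$, apply Lemma 1 to the pair that equals $(\delta_z,w_0)$ with probability $1/n$ and $(\delta_{z'},\widehat w_I)$ otherwise. This yields
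$$\ell(v_I,z)\le B\triangleq2n\Omega_1\quad\text{for all }z.\tag{6}$$

**Step 2: a random index set.** Arrange indices on a ladder with rungs $1,\dots,L$, each holding $3m$ indices. Keep $L-1$ reserve blocks of $2m$ indices. This uses at most $n$ indices.

Start with $I=\emptyset$. A round turns a ladder with $j$ rungs into one with $j-1$ rungs, independently of the data, as follows.

1. On each rung, $m$ uniformly chosen indices are *promoted* and the other $2m$ are *demoted*.
2. The indices promoted from rung 1 join $I$.
3. For $1\le k\le j-1$, the new rung $k$ consists of the indices promoted from rung $k+1$ and those demoted from rung $k-1$. For $k=1$, the next reserve block replaces the latter.
4. Any remaining demoted indices are discarded.

After $L$ rounds the set $I$ is complete.

Give an index the value $2^{-k}$ on rung $k$, the value $1$ in $I$, and the value $0$ once discarded. Since $\frac13\cdot2+\frac23\cdot\frac12=1$, this value is a supermartingale. Therefore
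$$\Pr(i\in I)\le2^{-k}\quad\text{if $i$ starts on rung }k.\tag{7}$$

**Step 3: the loss on the rungs.** Let $u_j$ be the conditional expectation of the final $v_I$, given the data and the state of the process when $j$ rungs remain. For an index $i$ on rung $k$ of that state, put
$$a_j(k)=\mathrm E[\ell(u_j,z_i)\mid\text{state}]-\ell_*.$$
This number depends only on $j$ and $k$. Indeed, any two such pairs (state, $i$) differ by a permutation of the indices, the later rounds commute with that permutation, and the data are i.i.d. For an index already in $I$, the same expression is at most $\Omega_1/n$, by (5) and Jensen's inequality.

Condition on the data and the state, and apply Lemma 4 with the rungs as groups and $J$ the promoted set. The mean of $u_{j-1}$ over $J$ is $u_j$. After the round, $J$ consists of $m$ indices in $I$ and $m$ indices on each of the rungs $1,\dots,j-1$. Taking expectations gives
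$$\sum_{k=1}^ja_j(k)\le\sum_{k=1}^{j-1}a_{j-1}(k)+\frac{\Omega_1}n+2j\,\Omega_{\lfloor mj/6\rfloor}.$$
By Lemma 2, the last two terms total at most $C(n/m)\Omega_n\le CL\Omega_n$. Summing over $j$ gives $\sum_{k\le L}a_L(k)\le CL^2\Omega_n$.

The average loss of $u_L$ on the first $h$ rungs is at least the empirical minimum on those $3mh$ points. So $\sum_{k\le h}a_L(k)\ge-h\Omega_{3mh}\ge-CL\Omega_n$. Subtracting,
$$\frac1h\sum_{k=h+1}^La_L(k)\le CL\,\Omega_n.\tag{8}$$

**Step 4: the estimator.** For each $k>h$, fix an index $i$ on the initial rung $k$ and fill all the other indices with sample points. As a function of the value $z$ placed at index $i$,
$$u_L=(1-t)y+ty_z.$$
Here $t=\Pr(i\in I)$, $y=\mathrm E[v_I\mid i\notin I]$ and $y_z=\mathrm E[v_I\mid i\in I]$, with expectations over the ladder only. The point $y$ does not depend on $z$. By (7), $t\le n^{-3}$, and by (6), $\ell(y_z,z')\le B$.

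Lemma 5 gives a point $w^{(k)}$, depending only on the other sample points, such that for every $z$,
$$\ell(w^{(k)},z)\le\ell(u_L,z)+\Omega_n+2\Omega_1/n.$$
Taking $z\sim D$ shows that its expected excess risk is at most $a_L(k)+29\Omega_n$. By convexity and (8), the estimator $\frac1h\sum_{k>h}w^{(k)}$ has expected excess risk at most $C\log(2n)\Omega_n$. $\square$

### 4.2 Proof of Theorem 1: the upper bound in fixed dimension

Isotropic log-concave densities on $\mathbb R^d$ are uniformly bounded below on the ball of radius $1/9$, and are bounded above by $e^{b_d-a_d\|x\|_2}$ for some $a_d,b_d>0$ [12, 15]. After an affine change of variables, this gives a constant $\gamma=\gamma(d)\ge1$ with the following property. Let $V$ be continuous and convex on $\mathcal W$, and let $\bar w$ be the mean of the density proportional to $e^{-V}$. Then, for some Euclidean norm,
$$\begin{aligned}&V(w)-V(\bar w)\ge\|w-\bar w\|/\gamma-\gamma&&\text{for all }w\in\mathcal W,\\&w\in\mathcal W\ \text{ and }\ V(w)-V(\bar w)\le\gamma&&\text{whenever }\|w-\bar w\|\le1.\end{aligned}\tag{9}$$

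Put $A=56\gamma$. By (4), we may assume $n\ge8\gamma$ and $\Omega_n>0$. Fix $z_1,\dots,z_{n+1}$ and define
$$U_i=\frac{\ell(\cdot,z_i)}{An\Omega_n},\qquad V=\sum_iU_i,\qquad V_i=V-U_i.$$
Let $\bar w$ and $\bar w_i$ be the means associated with $V$ and $V_i$. We will prove
$$\sum_iU_i(\bar w_i)\le\min V+O_d(1).\tag{10}$$
The point $\bar w_i$ does not depend on $z_i$. By exchangeability, (10) shows that the estimator $\bar w_{n+1}$ has expected excess risk $O_d(\Omega_n)$.

**Step 1: two consequences of Lemma 1.** Let $a,b\in\mathcal W$ and $\theta\in(0,1)$. Draw index $i$ with probability $\theta$, and otherwise draw one of the other indices uniformly. Use $u=a$ in the first case and $u=b$ in the second. Lemma 1 and $\Omega_1\le14n\Omega_n$ give
$$U_i(\theta a+(1-\theta)b)-U_i(a)\le\frac1\theta\Big(\frac{14}A+\frac{V_i(b)-\min V_i}n\Big).\tag{11}$$

Next, let $S$ contain all the indices or all but one. Put $V_S=\sum_{j\in S}U_j$ and $\Delta_j=U_j(a)-U_j(b)$. We claim that
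$$\Big(\sum_{j\in S}\Delta_j^2\Big)^{1/2}\le3\big(1+V_S(a)+V_S(b)-2\min V_S\big).\tag{12}$$
Draw $|S|$ indices uniformly from $S$ with replacement, and let $X$ be the sum of their $\Delta_j$. Let $u$ be the better of $a$ and $b$ on these draws. Lemmas 1 and 2 give
$$\min V_S\le\tfrac12\big(V_S(a)+V_S(b)-\mathrm E|X|\big)+2/A.$$
Direct computation gives $\mathrm EX^2\ge\sum_j\Delta_j^2$ and $\mathrm E(X-\mathrm EX)^4\le4(\mathrm{Var}\,X)^2$. The latter implies $\|X\|_4\le\sqrt3\|X\|_2$, so Hölder's inequality gives $\mathrm E|X|\ge\|X\|_2/3$. This proves (12).

**Step 2: each point has bounded influence.** Let $\rho$ be the distance from $\bar w$ to $\bar w_i$ in the norm that (9) provides for $V_i$. If $\rho>0$, apply (11) with $a=\bar w$, $b=\bar w_i+(\bar w_i-\bar w)/\rho$ and $\theta=1/(1+\rho)$. Since $V_i(b)-\min V_i\le2\gamma$, we get
$$U_i(\bar w_i)-U_i(\bar w)\le\frac{1+\rho}{2\gamma}.$$
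This also holds if $\rho=0$. Using (9) for both $V_i$ and $V$,
$$\rho/\gamma-\gamma\le V_i(\bar w)-V_i(\bar w_i)\le\gamma+U_i(\bar w_i)-U_i(\bar w).$$
Hence $\rho=O_d(1)$, and so
$$U_i(\bar w_i)-U_i(\bar w)\le O_d(1),\qquad V_i(\bar w)-\min V_i\le O_d(1).\tag{13}$$

**Step 3: the influences are square summable.** Translate and subtract constants so that $\bar w=0$ and $U_i(0)=0$. From now on use the norm that (9) provides for $V$, and scale Lebesgue measure so that its unit ball has volume one.

Let $V_*=\min\{V,V_1,\dots,V_{n+1}\}$. By (9) and (13), $V_*\ge-O_d(1)$. For a given $w$, apply (12) with $a=w$, $b=0$ and the set $S$ attaining $V_*(w)$. This gives
$$\sum_j\min\{1,U_j(w)^2\}\le1+9\big(V_*(w)+O_d(1)\big)^2.$$
Since $|e^{-V_j}-e^{-V}|\le\min\{1,|U_j|\}\,e^{-V_*}$, it follows that
$$\Big(\sum_j(e^{-V_j}-e^{-V})^2\Big)^{1/2}\le O_d(1)\,e^{-V_*/2}.$$

Convexity and (11) with $a=0$, $b=w$, $\theta=1/2$ give
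$$V(w/2)\le(1/2+2/n)V_i(w)+O_d(1)\le V_i(w)+O_d(1).$$
By (9), therefore, $V_*(w)\ge\|w\|/(2\gamma)-O_d(1)$. Minkowski's integral inequality now yields
$$\sum_j\eta_j^2=O_d(1),\qquad\text{where }\ \eta_j=\int_{\mathcal W}(1+\|w\|)\,|e^{-V_j}-e^{-V}|\,dw.$$

**Step 4: summation.** Only $O_d(1)$ indices have $\eta_j>e^{-\gamma}/(2\sqrt d)$. By (13), they contribute $O_d(1)$ to the left side of (10).

For the other indices, the relations $\int e^{-V}\ge e^{-\gamma}$ and $\int we^{-V}=0$ give $\|\bar w_j\|\le2e^\gamma\eta_j\le1/\sqrt d$. Let $e_1,\dots,e_d$ be an orthonormal basis, and put $\lambda_j=\max_{k,\pm}|U_j(\pm e_k)|$. By (9) and (12), $\sum_j\lambda_j^2=O_d(1)$. Convexity gives $U_j(\bar w_j)\le\sqrt d\,\|\bar w_j\|\lambda_j$. By the Cauchy–Schwarz inequality, these indices also contribute $O_d(1)$.

Since $\min V\ge-\gamma$, this proves (10). $\square$

### 4.3 Proof of Theorem 1: the lower bound

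By Remark 1, it suffices to treat finite $\mathcal Z$, where $\Omega_1<\infty$. Fix $D$ and $R$, with $\psi$ as in (2). Put $m=Kn$, where $K=\lceil2e^{80}\rceil$.

**The prior.** Draw $x_1,\dots,x_m$ i.i.d. from $D$, and independently draw $a$ uniformly from the simplex. The true distribution is $\mu=\sum_ja_j\delta_{x_j}$. We reveal to the learner the index $j$ of each observation as well as its value.

If index $j$ is observed $N_j$ times, the posterior mean of $\mu$ is
$$\bar\mu=D+\sum_jb_j(\delta_{x_j}-D),\qquad b_j=\frac{1+N_j}{m+n}\,\mathbf 1\{N_j\ge1\}\le\frac{2N_j}m.$$
For $v\ge0$ with $\sum_jv_j\le1$, define $G(v)=\mathrm E\psi\big(D+\sum_jv_j(\delta_{x_j}-D)\big)$. Both $a$ and $b$ are independent of the $x_j$, so the Bayes risk is
$$\mathrm E\Phi_R(\bar\mu)-\mathrm E\Phi_R(\mu)=\mathrm EG(a)-\mathrm EG(b).\tag{14}$$

The function $G$ is symmetric and convex, with $G(0)=0$. By Jensen's inequality it is minimized in each coordinate at zero, so it is nondecreasing in each coordinate. Consequently, $G(v)\le G(v')$ whenever, for every $k$, the $k$ largest entries of $v$ sum to at most those of $v'$ [17].

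**Comparing $a$ and $b$.** Put $\tau_k=k\log(em/k)$, and let $\bar a$ be the mean of the decreasing rearrangement of $a$. The formula for uniform spacings gives $\bar a_j=\frac1m\sum_{i=j}^m\frac1i$. Hence
$$\sum_{j\le k}\bar a_j=\frac km\Big(1+\sum_{i=k+1}^m\frac1i\Big)\ge\frac{\tau_k}{4m}.$$

A fixed set of $k$ indices receives at least $t$ observations with probability at most
$$\binom nt\frac{k(k+1)\cdots(k+t-1)}{m^t}\le2^k(2/K)^t.$$
Take $t=\lceil\tau_k/16\rceil$. A union bound over the sets of size $k$ gives probability at most $e^{2\tau_k-5\tau_k}\le m^{-3}$.

So with probability at least $1-m^{-2}$, for every $k$ the $k$ largest entries of $2b$ sum to at most $\tau_k/(4m)$. On this event,
$$G(b)\le\tfrac12G(2b)\le\tfrac12G(\bar a)\le\tfrac12\mathrm EG(a).$$
Off this event, $G(b)\le G(1,0,\dots,0)\le\Omega_1\le14m\Omega_m$.

Finally, $\mathrm EG(a)\ge G(1/m,\dots,1/m)=\mathrm E\psi(D_m)$. Thus (14) gives
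$$M_n\ge\tfrac12\mathrm E\psi(D_m)-14\Omega_m/m.$$
Taking the supremum over $D$ and $R$, and using Lemma 2, we obtain $M_n\ge\Omega_m/4\ge\Omega_n/(56K)$. $\square$

### 4.4 Proof of Corollary 1

By (3), $\Omega_n$ is a supremum of linear functionals of $f$, so it is subadditive. Theorem 1 then gives (i).

For (ii), let $k=2^s$ be the least power of two with $k\ge\max\{32,16\log(1/\delta)\}$. Split the sample into $s+1$ groups of $k$ blocks, each block of size $n'=\lfloor n/(k(s+1))\rfloor$. If $n'=0$, output $w_0$ and use (4).

Otherwise, by Theorem 1 and Markov's inequality, one block yields an $\varepsilon$-optimal point with probability at least $3/4$, where $\varepsilon=C\log(2n)\Omega_{n'}$. The same holds for minimization over any segment in $\mathcal W$, since restricting the domain does not increase (3).

Use the first group to produce $k$ candidates. In each of $s$ further rounds, pair up the candidates. For each pair, compute $k$ estimates on the segment joining them from a fresh group, and keep their median. Sublevel sets on a segment are intervals, so the median is $\varepsilon$-optimal on the segment except with probability $e^{-k/8}$.

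Following the best candidate through the rounds, the last survivor is $(s+1)\varepsilon$-optimal except with probability $(s+1)e^{-k/8}\le\delta$. Lemma 2 gives $\Omega_{n'}\le28k(s+1)\Omega_n$, which completes the proof. $\square$

### 4.5 Proof of Theorem 2

Write $H=\nabla^2F_D(w)$ and $\Sigma=\mathrm{Cov}_D(\nabla f(w,z))$.

**Lower bound on $\Omega_n$.** Fix $w,D,\varepsilon$ and take $R(u)=-\nabla F_D(w)^\top u$, so that $w$ minimizes $P_D$. Put $\xi=\sqrt n\,\nabla P_{D_n}(w)$, which converges in law to $N(0,\Sigma)$. Taylor expansion at the trial point $w-(H+\varepsilon I)^{-1}\xi/\sqrt n$ gives
$$n\big(P_{D_n}(w)-\min P_{D_n}\big)\ge\tfrac12\xi^\top(H+\varepsilon I)^{-1}\xi-o_P(1).$$
The left side is nonnegative and has mean at most $n\Omega_n$. Fatou's lemma gives $\liminf_nn\Omega_n\ge T/2$.

**Upper bound on $\Omega_n$.** By Lemma 1, it suffices to treat a finite subset of $\mathcal Z$ and a linear $R$. Let $b\ge0$ be a $C^2$ strongly convex function on the interior of $\mathcal W$ that tends to infinity at the boundary. Put $\Phi^\varepsilon(D)=\min(P_D+\varepsilon b)$.

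By the implicit function theorem, $\Phi^\varepsilon$ is $C^2$ on the closed simplex. Let $w$ be the minimizer at $D$. The second derivative of $\Phi^\varepsilon$ in a direction $\sigma$ is
$$-g^\top(H+\varepsilon\nabla^2b(w))^{-1}g,\qquad g=\sum_z\sigma_z\nabla f(w,z).$$
Hence, uniformly in $D$ as $m\to\infty$,
$$m\big[\Phi^\varepsilon(D)-\mathrm E\Phi^\varepsilon(D_m)\big]=\tfrac12\mathrm{tr}\big[(H+\varepsilon\nabla^2b(w))^{-1}\Sigma\big]+o(1)\le T/2+o(1).$$
Lemma 2 with $m\to\infty$ gives $\Phi^\varepsilon(D)-\mathrm E\Phi^\varepsilon(D_n)\le7T/n$. Now let $\varepsilon\to0$.

**Comparison with $\kappa$.** Let $\Delta=\nabla f(w,z)-\nabla f(w,z')$. For $D$ uniform on $\{z,z'\}$, the trace defining $T$ equals
$$\tfrac12\Delta^\top\big(\nabla^2f(w,z)+\nabla^2f(w,z')+2\varepsilon I\big)^{-1}\Delta.$$
Taking suprema gives $T\ge\kappa/2$.

For general $D$ and independent $z,z'\sim D$, (1) gives $\Sigma=\frac12\mathrm E\Delta\Delta^\top\preceq\kappa H$. Since $\Sigma$ has rank at most $r$, we get $T\le r\kappa$. The final assertion of the theorem follows from Theorem 1. $\square$

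## 5 Conclusion

With an arbitrary convex regularizer, the minimax rate of a convex loss is the worst-case bias of its empirical optimal value. For $C^2$ losses, the rate $1/n$ holds exactly under pairwise exp-concavity.

The result is statistical: we do not claim that the estimators are efficient, and the constants are not optimized. It remains open whether the factor in Theorem 1 can be reduced to $C\log(2\min\{n,d\})$, and what the sharp dependence on the confidence level is.

## A Proof of Theorem 3

We use the following consequence of [10], given in [3, Theorem 45 and Proposition 46].

**Proposition 1.** *For every $n$ there is a finite graph, properly colored with $2n$ colors, that has no induced 4-cycle. It carries a nonempty family $\mathcal H$ of $2n$-cliques such that, for each $h\in\mathcal H$ and each color, another member of $\mathcal H$ differs from $h$ exactly in that color.*

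Let $\mathcal Z$ be the vertex set. Both lower bounds take $D$ uniform on a uniformly random $h\in\mathcal H$.

### A.1 Proof of part (i)

Say that two vertices *conflict* if they are distinct and not adjacent. Let $\mathcal W$ consist of the nonnegative vectors in $\mathbb R^{\mathcal Z}$ whose entries sum to at most one in each color. With $K=\lfloor n^{1/6}\rfloor$ and $\lambda=1/(2\sqrt n)$, define
$$f(w,z)=-\log(w_z+1/K)+\lambda\sum_{y\text{ conflicts with }z}w_y^2.$$

**The minimax risk.** Fix the vertices of a member of $\mathcal H$ outside a set $S$ of at most $n$ colors. We need two counting facts about its completions in $\mathcal H$.

- There are at least $2^{|S|}$ completions. This follows from Proposition 1 by induction on $|S|$.
- Given a list of at most $K$ vertices for each color in $S$, at most $1+nK^2$ completions use only listed vertices. To see this, add the colors one at a time. Two vertices of the new color cannot both extend two different partial completions, as this would give an induced 4-cycle. So each color increases the count by at most $\binom K2$.

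Take $R=0$. Condition on the learner's randomness and the sampled colors, and choose a set $U$ of $n$ unseen colors. Condition also on $h$ outside $U$. The output $w$ is now fixed.

List the vertices with $w_y>1/K$, and let $E\subseteq U$ be the set of colors where the vertex of $h$ is unlisted. The two counting facts, applied with $S=U\setminus E_0$, give $\Pr(E=E_0)\le(1+nK^2)2^{-(n-|E_0|)}$ for each $E_0\subseteq U$. For large $n$, therefore,
$$\Pr(|E|\le n/10)\le2^{0.47n}(1+nK^2)2^{-0.9n}\le1/2.$$
The indicator of $h$ has the least possible loss, $-\log(1+1/K)$, at every $z\in h$. In each color of $E$, the loss of $w$ is at least $\log(K/2)$. Hence $M_n\ge\frac1{40}\log(K/2)$.

**The optimism.** Fix $D$ and $u$ in (3). Put $\bar u=\mathrm Eu$, $\Delta=u-\bar u$ and $x_y=(u_y+1/K)/(\bar u_y+1/K)$. Let $p_y=D(y)$, let $q_y$ be the $D$-mass of the vertices conflicting with $y$, and use hats for their empirical versions. Then
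$$F_D(\bar u)-\mathrm EF_{D_n}(u)=\sum_y\mathrm E\,t_y-2\lambda\sum_y\bar u_y\,\mathrm E[(\hat q_y-q_y)\Delta_y],\qquad t_y=\hat p_y\log x_y-\lambda\hat q_y\Delta_y^2.$$
The second term has absolute value at most $1$, because $\sum_y\bar u_y\le2n$ and $\mathrm E|\hat q_y-q_y|\le1/(2\sqrt n)$. Note also that $\mathrm Ex_y=1$ and $\log x_y\le\min\{K|\Delta_y|,\log(1+K)\}$.

First consider the vertices with $p_y\le1/n$ and $q_y\ge1/K$.

- If $\hat q_y\ge1/(2K)$, maximizing over $\Delta_y$ gives $t_y\le K^3\hat p_y^2/(2\lambda)\le n\hat p_y^2$. These terms have total expectation at most $2$.
- Otherwise $t_y\le\hat p_y\log(1+K)$. Conditioning on one sample being $y$, Chebyshev's inequality gives $\mathrm E[\hat p_y\mathbf 1\{\hat q_y<1/(2K)\}]\le Cp_yK/n$. These terms contribute at most $1$ for large $n$.

Let $A$ be the set of remaining vertices with $p_y>0$. The inequality $\hat p\log x\le\hat p\log(\hat p/p)+px-\hat p$ and Jensen's inequality give
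$$\mathrm E\,t_y\le p_y\log(\mathrm E\hat p_y^2/p_y^2)\le p_y\log\big(1+1/(np_y)\big).$$
We also have $\mathrm E\,t_y\le p_y\log(1+K)$. Therefore
$$\sum_{y\in A}\mathrm E\,t_y\le\int_0^K\frac{D(A_s)}{1+s}\,ds,\qquad A_s=\{y\in A:p_y\le1/(ns)\}.\tag{15}$$

Fix $1\le s\le K$, and put $\alpha=1/(ns)$ and $\mu=D(A_s)$. Let $\mu_i$ be the mass of color $i$ in $A_s$. Let $e_{ij}$ be the product mass of the adjacent pairs in $A_s$ with colors $i$ and $j$. Two vertices of color $j$ have at most one common neighbor of color $i$, so the Cauchy–Schwarz inequality gives
$$e_{ij}^2\le\mu_i(\alpha\mu_j^2+\alpha\mu_i\mu_j).$$
Summing, $\sum_{i,j}e_{ij}\le2\mu\sqrt{2n\alpha\mu}$.

Every $y\in A_s$ has $q_y<1/K$. Splitting the pairs in $A_s$ into conflicting, equal and adjacent pairs gives
$$\mu^2\le\mu/K+\mu\alpha+2\mu\sqrt{2\mu/s}.$$
It follows that $\mu\le12/s$, so (15) is at most $13$. Altogether, $\Omega_n\le1+2+1+13=17$.

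### A.2 Proof of part (ii)

Let $\mathcal W$ be the convex hull of the indicators of all cliques, including the empty one. Take $f(w,z)=-w_z$ and $R=0$.

Under our prior the optimal value is $-1$. In an unseen color, given all the other vertices of $h$, the remaining vertex $z$ is uniform over at least two choices. So the learner's weight $w_z$ has mean at most $1/2$. At least half of the colors are unseen, and hence the minimax risk is at least $1/4$.

For any $D$, put $r_k=\mathrm E\max_QD_k(Q)$, where $Q$ ranges over the cliques. Since the graph is finite, the optimism is $r_n-\lim_kr_k$.

A graph on at most $N$ vertices with no induced 4-cycle has at most $N^2$ maximal cliques [7]. Regard a sample of size $k$ as a random subsample of one of size $N=k^2$. Hoeffding's inequality for sampling without replacement, applied to the maximal cliques of the larger sample, gives
$$r_k\le r_{k^2}+\sqrt{2\log k/k}.$$
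Summing over $k=n,n^2,n^4,\dots$ bounds the optimism by $C\sqrt{\log n/n}$. $\square$
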